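# On the impact of causal independence on approximating the most probable explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal independence speeds up belief updating, but Rish and Dechter observed that it does not generally help in finding a most probable explanation (MPE). The hidden variables of a family must be summed out before its parents are maximized, and this rebuilds the full table. We ask whether the obstacle survives a small relative error. For domains of bounded size, it does not.

For every commutative and associative operator, we replace the *sum* over the hidden variables of a family with $m\ge2$ parents, within a factor $1-\epsilon$, by a *maximum* over a tree of variables having $(\log m/\epsilon)^{O(1)}$ values each. Suppose a network has $n$ causally-independent families, and induced width $w$ when these families are left unmoralized. An explanation within a factor $(1-\epsilon)^n$ of the optimum can then be found in time $(w/\epsilon)^{O(w)}$ times a polynomial. In a BN2O network whose findings are all observed, $p$ of them positive, a factor $1-\epsilon$ takes $(p/\epsilon)^{O(p)}$ times a polynomial. This is a counterpart of *Quickscore* for MPE.

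Finally, assuming the Exponential Time Hypothesis and its gap version, we show that the last bound is optimal up to the constant in the exponent. Under the same assumptions, the factor $(1-\epsilon)^n$ cannot be replaced by a constant, and commutativity cannot be dropped.

## 1 Introduction

The conditional probability table (CPT) of a node in a belief network is exponential in the number of its parents. *Causal independence* [7, 20] avoids such tables. Each parent makes an independent random contribution, and a commutative and associative operator combines the contributions. For belief updating, a large family can then be replaced by a binary tree of hidden variables [7, 15]. In two-layer noisy-OR (BN2O) networks, algorithm *Quickscore* [6] computes posterior probabilities in time $2^p$ times a polynomial, where $p$ is the number of positive findings.

Rish and Dechter [17] compared the effect of causal independence on several tasks and found MPE to be the exception. MPE maximizes over the input variables but sums over the hidden ones, and the two operations do not commute. This suggests a question: *is there another choice of hidden variables, to be maximized rather than summed, that reproduces the CPT almost exactly?*

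Some error has to be allowed. De Campos's hardness proof for maximum a posteriori (MAP) queries in binary poly-trees [3, Theorem 6] shows, in effect, that exact MPE is NP-hard for a single noisy-OR family. The best earlier guarantee we know of treats MPE as a MAP query on the transformed network and applies his approximation scheme [3]. That scheme is polynomial for fixed width and domain size, but the degree of the polynomial grows with the width. For BN2O networks it grows with $p$.

We answer the question positively for every operator on a domain of bounded size (Theorem 1). On a balanced tree, the new variables have polylogarithmically many values, however small the probabilities involved. Ordinary bucket elimination then approximates MPE with an arbitrarily small loss per family, and the degree of the polynomial no longer depends on the width (Theorem 2). In particular, a $(1-\epsilon)$-approximation in a BN2O network with observed findings takes $(p/\epsilon)^{O(p)}$ times a polynomial.

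We also prove conditional lower bounds. Under the Exponential Time Hypothesis (ETH), the factor $\epsilon^{-\Omega(p)}$ is necessary. Under Gap-ETH, the factor $p^{\Omega(p)}$ is necessary even for a constant-factor approximation. On the latter assumption, approximating the best diagnosis therefore costs $p^{\Theta(p)}$, while exact belief updating costs at most $2^p$.

Section 2 gives definitions, and Section 3 states the decomposition theorem, which Sections 4 and 5 prove. Section 6 presents the algorithm and Section 7 the lower bounds. Section 8 relates the method to earlier ones, and Section 9 concludes. Two proofs are given in the Appendix.

## 2 Definitions and preliminaries

A *belief network* $BN$ is a directed acyclic graph on $N$ variables together with rational conditional probabilities. It defines $P(x)=\prod_i P(x_i\mid pa_i)$. Its length in bits is $|BN|$. Given evidence $e$, let $MPE$ be the maximum of $P(x)$ over the complete assignments $x$ that agree with $e$. A *$\theta$-approximation* is such an assignment with $P(x)\ge\theta\cdot MPE$.

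**Throughout, all domains have size at most $d$, where $d\ge2$ is fixed. Constants in $O(\cdot)$ may depend on $d$, and on nothing else unless stated.** We assume $0<\epsilon\le 1/2$.

**Definition 1:** [7, 20] A variable $v$ with domain $S$ and parents $c_1,\dots,c_m$, $m\ge1$, is *convergent* if it is specified by distributions $P(u_i\mid c_i)$ on $S$ and a commutative, associative operator $*$ on $S$. The *contributions* $u_i$ are independent given the parents, and $v=u_1*\dots*u_m$. All other variables are *regular* and have explicit CPTs.

Different variables may use different operators. A leak is a parent with a single value. For distributions $\mu,\mu'$ on $S$, we write $\mu*\mu'$ for the law of the product of independent samples, and $\langle s\rangle$ for the point mass at $s$. If $\mu_i=P(u_i=\cdot\mid c_i)$, then

$$P(v=a\mid c_1,\dots,c_m)=\mu(a),\qquad\text{where }\mu=\mu_1*\dots*\mu_m .$$

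Let $n\ge1$ be the number of convergent variables. Let $w$ be the induced width (treewidth) of the graph obtained by dropping directions and connecting the parents of *regular* variables only. If every non-root variable is convergent, $w$ is the induced width of the unmoralized graph.

A *$k$-$n$-network* [17] has $k$ roots and $n$ convergent variables whose parents are roots. It has $w\le n$. A *BN2O network* is the binary case in which the operator is OR, the roots are *diseases* and the other variables are *findings*. An absent disease contributes 0. A present disease contributes 0 with a given *inhibition probability*, and 1 otherwise.

A *computation tree* for a family is a rooted tree with leaves $1,\dots,m$ in which each internal node $t$ has two children, $t'$ and $t''$.

We use one standard fact about bucket elimination [4]. Suppose the scope of each of several functions lies in a bag of a given tree decomposition, bags have size at most $W$, and domains have size at most $D$. Then the sum of the functions can be maximized using $D^W$ times polynomially many operations.

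Entropy $H$ and relative entropy $KL$ use natural logarithms, with $\ln0=-\infty$ and $0\ln 0=0$.

## 3 Max-decompositions

Maximizing over the usual hidden variables gives a poor approximation.

**Example 1:** Consider a positive noisy-OR finding with $m$ present causes. If each contributes 1 with probability $1/m$, the finding has probability at least $1/2$. Yet no single tuple $(u_1,\dots,u_m)$ that produces it has probability above $1/m$. If each cause contributes 1 with probability $1/2$, every tuple has probability $2^{-m}$.

We therefore allow arbitrary new variables on the computation tree.

**Definition 2:** A *max-decomposition* along a computation tree gives each node $t$ a variable $\ell_t$, ranging over a finite set of *labels*. It specifies *scores* with values in $\mathbb R\cup\{-\infty\}$:

- a root score $\psi_0(a,\ell_{root})$;
- a score $\psi_t(\ell_t,\ell_{t'},\ell_{t''})$ for each internal node $t$;
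- a score $\psi_i(\ell_i,\mu_i)$ for each leaf $i$.

It has *error* $\epsilon$ if, for all $a\in S$ and all distributions $\mu_1,\dots,\mu_m$ on $S$,

$$\ln\mu(a)-\epsilon\ \le\ \max_{\ell}\Big(\psi_0+\sum_t\psi_t+\sum_i\psi_i\Big)\ \le\ \ln\mu(a).$$

**Theorem 1:** *For every commutative, associative operator on at most $d$ values and every computation tree of depth at most $h$, $h\ge1$, there is a max-decomposition with error $\epsilon$ and $(h/\epsilon)^{O(1)}$ labels per node. The labels of a node can be listed in time $(h/\epsilon)^{O(1)}$. For rational $\mu_i$, a score can be tested for being $-\infty$, and otherwise evaluated, in time polynomial in $h/\epsilon$, the input length and the number of digits required.*

The proof treats the two cases of Example 1 separately. In the first, the contributions given $v=a$ differ from a fixed tuple in few places, and a label can describe their posterior distribution. In the second, two values are so well mixed that they need not be distinguished. The next section shows that, for every operator, merging such values always leads to the first case.

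## 4 Overlap and spread

Let $L=d!$. Two of the powers $s,s^2,\dots,s^{d+1}$ of any $s\in S$ coincide, so

$$s^{j+L}=s^j\qquad\text{for all } j\ge d. \tag{1}$$

Fix the value $a$ of the child, and let

$$F=\{s\in S:\ a*s^L=a\}.$$

**Proposition 1: [exchange]** *Suppose a list of values has product $a$.*

*(i) Fewer than $d^2$ of its entries lie outside $F$.*

*(ii) If $s$ occurs at least $L+d$ times and $b\in F$, then replacing $L$ occurrences of $s$ by $b$ preserves the product.*

**Proof:** If $s$ occurs at least $d$ times, then $a*s^L=a$ by (1). This gives (i). For (ii), deleting $L$ occurrences of $s$ preserves the product by (1), and $a*b^L=a$. □

**Definition 3:** For distinct $b,s\in F$, let

$$\lambda_i(b,s)=\frac{\min\{\mu_i(b),\mu_i(s)\}}{\mu_i(F)},\qquad \Lambda(b,s)=\sum_{i}\lambda_i(b,s),$$

where $\lambda_i(b,s)=0$ if $\mu_i(F)=0$. We call $\Lambda(b,s)$ the *overlap* of $b$ and $s$.

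If $\mu(a)>0$, the *posterior* $q$ is the law of independent $u_i\sim\mu_i$ conditioned on $u_1*\dots*u_m=a$. Its *spread* is

$$\sigma=\min_{b_1,\dots,b_m\in S}\ \sum_i q(u_i\ne b_i).$$

The next bound does not depend on how small $\mu(a)$ is.

**Proposition 2: [small overlaps]** *If $\mu(a)>0$ and all overlaps are at most $\Lambda\ge0$, then $\sigma\le d^2(1+L+d+d\Lambda)$.*

**Proof:** Let $b_i$ maximize $\mu_i$ over $F$, and choose $b_i$ arbitrarily if $\mu_i(F)=0$. By Proposition 1(i), the indices with $u_i\notin F$ contribute at most $d^2$ to the spread.

Fix distinct $b,s\in F$. Let $I=\{i:\mu_i(F)>0,\ b_i=b\}$, and let $X$ count the $i\in I$ with $u_i=s$. For $i\in I$, put $\theta_i=\mu_i(s)/\mu_i(b)$. Since $\mu_i(b)\ge\mu_i(F)/d$, we have $\sum_{i\in I}\theta_i\le d\Lambda$.

Take $A\subseteq I$ with $|A|=L$. Consider the tuples with product $a$ that have $X\ge L+d$ and equal $s$ on $A$. Changing $s$ to $b$ on $A$ maps them injectively to tuples with product $a$, by Proposition 1(ii). The probability of each tuple is $\prod_{i\in A}\theta_i$ times that of its image. Hence

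$$q(X\ge L+d,\ u_i=s\text{ for all }i\in A)\ \le\ \prod_{i\in A}\theta_i .$$

Summing over all ordered choices of $A$ gives

$$\mathbb E_q\big[X(X-1)\cdots(X-L+1)\,\mathbf 1_{X\ge L+d}\big]\le(d\Lambda)^L .$$

Thus $\mathbb E_q[\max(0,X-L-d)^L]\le(d\Lambda)^L$, and Jensen's inequality gives $\mathbb E_qX\le L+d+d\Lambda$. There are at most $d^2$ pairs $(b,s)$. □

We turn to large overlaps. For distinct $b,s\in F$, let $U_{b,s}$ be the law of $b^{2L-j}*s^{L+j}$, where $j$ is uniform on $\{0,\dots,L-1\}$. By (1), $U_{b,s}=U_{s,b}$ and

$$U_{b,s}*\langle b\rangle=U_{b,s}*\langle s\rangle. \tag{2}$$

Indeed, on both sides of (2) the exponents are at least $d$, their sum is $3L+1$, and the exponent of $s$ is uniform modulo $L$. An extra contribution drawn from $U_{b,s}$ thus makes $b$ and $s$ interchangeable. When their overlap is large, adding it changes little.

**Proposition 3: [large overlaps]** *For $0<\delta\le1$ there is an integer $K=O(\delta^{-2})$, depending only on $\delta$ and $d$, such that $\Lambda(b,s)\ge K$ implies*

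$$\exp(-\delta)\,\mu(a)\ \le\ (U_{b,s}*\mu)(a)\ \le\ \exp(\delta)\,\mu(a).$$

The proof is in the Appendix.

**Example 2:** For a negative noisy-OR finding, $F=\{0\}$ and there are no overlaps. For a positive finding, $F=\{0,1\}$ and $U_{0,1}=\langle1\rangle$, so a large overlap makes the finding almost certain. For noisy-XOR, $U_{0,1}$ is uniform, so a large overlap makes the child almost uniform.

## 5 Rounding the posterior

Fix a computation tree of depth at most $h$ and a power of two $M\ge2$. Let

$$\Gamma=\{\,i\,2^{-j}:\ i,j\text{ integers},\ 0\le i\le M,\ 0\le j\le h\log_2M\,\}.$$

A *grid distribution* is one whose probabilities all lie in $\Gamma$, with at most one exception.

Extend the operator to $\hat S=S\times\{0,1\}$ by $(s,f)*(s',f')=(s*s',\max(f,f'))$. An element $(s,1)$ is called *marked*. There are $(hM)^{O(1)}$ grid distributions on $\hat S$ and on $\hat S^2$.

**Definition 4:** A *profile* for $a$ gives each node $t$ a grid distribution $r_t$ on $\hat S$, and each internal node $t$ a grid distribution $\kappa_t$ on $\hat S^2$, such that

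1. $r_{root}$ is the point mass at $(a,1)$;
2. if $(y',y'')\sim\kappa_t$, then $y'$, $y''$ and $y'*y''$ have laws $r_{t'}$, $r_{t''}$ and $r_t$;
3. at a leaf $i$, no $s$ has both $(s,0)$ and $(s,1)$ in the support of $r_i$.

Its *value* for distributions $\pi_1,\dots,\pi_m$ on $S$ is

$$V=\sum_{t\text{ internal}}\big(H(\kappa_t)-H(r_t)\big)+\sum_{i=1}^m\ \sum_{(s,f)\in\hat S}r_i(s,f)\ln\pi_i(s). \tag{3}$$

**Proposition 4: [profiles]** *Let $\pi=\pi_1*\dots*\pi_m$.*

*(i) Every profile for $a$ has $V\le\ln\pi(a)$.*

*(ii) Suppose $\pi(a)>0$, and the posterior $q$ of $\pi_1,\dots,\pi_m$ has spread $\sigma$. Then some profile for $a$ has $V\ge\ln\pi(a)-8d^2h(\sigma+1)/M$.*

**Proof:** (i) Generate values $y_t\in\hat S$ from the root down. Given $y_t$, draw $(y_{t'},y_{t''})$ from $\kappa_t$ conditioned on having product $y_t$. By condition 2, $y_t\sim r_t$. By the chain rule, the joint entropy of all the $y_t$ is the first sum in (3).

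Let $u\in S^m$ list the first coordinates of the leaves, and let $\tilde q$ be its law. By condition 3, $u$ determines all the $y_t$, so the first sum in (3) equals $H(\tilde q)$. By condition 1, $u$ has product $a$. Therefore

$$V=\mathbb E_{\tilde q}\ln\frac{\prod_i\pi_i(u_i)}{\tilde q(u)} .$$

This is $-\infty$ if $\pi(a)=0$. Otherwise

$$V=\ln\pi(a)-KL(\tilde q\,\|\,q)\le\ln\pi(a). \tag{4}$$

(ii) Let $b_1,\dots,b_m$ attain the spread. Given $u\sim q$, mark leaf 1, and mark leaf $i\ge2$ exactly when $u_i\ne b_i$. Let $y_t$ be the product in $\hat S$ of the leaves below $t$. Then $y_{root}=(a,1)$.

The contributions are independent before conditioning, and those below $t$ affect the product only through $y_t$. So under $q$ the $y_t$ form a Markov process running down the tree. Write $q_t(\cdot\mid y)$ for the law of $(y_{t'},y_{t''})$ given $y_t=y$. Each node has at most one possible unmarked value, and this value determines the pair below it, both of whose members are unmarked.

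*Construction.* We build a random profile from the root down. Suppose $r_t$ has been built for an internal node $t$, and let $z_t$ be its total marked mass. Send the unmarked mass to its unique pair. If $z_t>0$, let $\gamma_t$ be the power of two with

$$z_t/M\le\gamma_t<2z_t/M .$$

Cut the marked mass into at most $M$ *particles* of mass $\gamma_t$. Independently send each particle located at $y$ to a pair drawn from $q_t(\cdot\mid y)$. The resulting distribution on pairs is $\kappa_t$, and its marginals are $r_{t'}$ and $r_{t''}$. Only values that are possible under $q$ ever receive mass.

The cutting is exact. At the root, $\gamma_t=1/M$. At any other node, the marked masses are multiples of the parent's particle size. Marked mass does not increase from parent to child, so $\gamma_t$ divides that size.

A child with positive marked mass has at least $\gamma_t\ge z_t/M$ of it. Hence $\gamma_t\ge M^{-h}$ wherever it is defined. In each of $\kappa_t$, $r_{t'}$ and $r_{t''}$, every mass except the one on the unmarked pair or value is $i\gamma_t$ with $i\le M$, or is 0. So these are grid distributions. Conditions 1–3 hold by construction.

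*Error.* The chain rule for relative entropy gives

$$KL(\tilde q\,\|\,q)=\sum_{t\text{ internal}}\ \sum_{y\text{ marked}}r_t(y)\,KL\big(\tilde q_t(\cdot\mid y)\,\|\,q_t(\cdot\mid y)\big),$$

where $\tilde q_t(\cdot\mid y)$ is the empirical distribution of $r_t(y)/\gamma_t$ independent draws. For $j$ draws from a distribution supported on $D$ points, the expected $\chi^2$ divergence of the empirical distribution is $(D-1)/j$, and $KL\le\chi^2$. For different $y$, the supports of $q_t(\cdot\mid y)$ are disjoint subsets of $\hat S^2$. So, given $r_t$, node $t$ contributes at most $4d^2\gamma_t\le8d^2z_t/M$ in expectation. It contributes nothing if $z_t=0$.

The sampling is unbiased, so by induction $\mathbb E\,r_t$ is the law of $y_t$ under $q$. Hence $\mathbb E\,z_t$ is at most the expected number of marked leaves below $t$. Each leaf has at most $h$ internal nodes above it, so $\sum_t\mathbb E\,z_t\le h(\sigma+1)$. Some outcome of the construction therefore has $KL(\tilde q\,\|\,q)\le8d^2h(\sigma+1)/M$, and (4) completes the proof. □

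The random choices only show that a good profile exists. The algorithm will be deterministic.

### 5.1 Proof of Theorem 1

Let $\delta=\epsilon/(3d^2)$, and take $K$ from Proposition 3. Let $\sigma_0=O(K)$ be the bound of Proposition 2 for $\Lambda=1+d^2(4K+1)$. Let $M$ be the least power of two that is at least $8d^2h(\sigma_0+1)/\delta$. Then $M=O(h\epsilon^{-3})$.

*Merging values.* Let $\Delta$ be the edge set of a graph on $F$. Let $\rho$ map each element of $F$ to a fixed representative of its connected component, and let $\rho$ fix all other elements of $S$. Define

$$\pi_1=U_\Delta*\mu_1,\qquad \pi_i=\text{the image of }\mu_i\text{ under }\rho\quad(i\ge2).$$

Here $U_\Delta$ is the $*$-product of the $U_{b,s}$ over $\{b,s\}\in\Delta$, and is omitted if $\Delta$ is empty. By (2), $U_\Delta*\mu_i=U_\Delta*\pi_i$ for $i\ge2$. Applying this to each $i$ in turn gives

$$\pi=U_\Delta*\mu. \tag{5}$$

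*Labels.* The label of a node $t$ consists of:

- a value $a$, which determines $F$, and an edge set $\Delta$ on $F$;
- for each $\{b,s\}\in\Delta$, a *counter* $\omega_t(b,s)\le m$, equal to 0 or to $(1+1/h)^j/m$ for an integer $j\ge0$;
- a grid distribution $r_t$ and, if $t$ is internal, a grid distribution $\kappa_t$.

Since $m\le2^h$, a counter has $O(h^2)$ values. So there are $(h/\epsilon)^{O(1)}$ labels.

*Scores.* Each of the following requirements involves only the arguments of one score, which is set to $-\infty$ when the requirement fails.

1. Adjacent nodes have the same $a$ and $\Delta$, and the root's $a$ equals the first argument of $\psi_0$.
2. For each edge of $\Delta$, the counters satisfy $\omega_i\le\lambda_i$ at leaves, $\omega_t\le\omega_{t'}+\omega_{t''}$ at internal nodes, and $\omega_{root}\ge K$.
3. The conditions of Definition 4 hold.

Otherwise, each internal node and each leaf scores its own term of (3), and $\psi_0=-d^2\delta$. Note that $\pi_i$ is determined by $\mu_i$ and the label of leaf $i$. All tests are comparisons of rationals. Apart from the constant $\psi_0$, each finite score is a rational combination of a bounded number of logarithms of rationals. This gives the claims about computation.

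*Upper bound.* Take a labeling with finite total score. By requirement 2, every edge of $\Delta$ has overlap at least $K$. Apply Proposition 3 once per edge, each time appending $U_{b,s}$ to the list of distributions. Appending cannot decrease an overlap. By (5),

$$\exp(-d^2\delta)\,\mu(a)\le\pi(a)\le\exp(d^2\delta)\,\mu(a). \tag{6}$$

By Proposition 4(i), the total score is at most $\ln\pi(a)-d^2\delta\le\ln\mu(a)$.

*Lower bound.* We may assume $\mu(a)>0$. Let $\Delta$ consist of the pairs with overlap at least $4K+1$.

Fill in each counter from the leaves up, always taking the largest value allowed. The leaves with $\lambda_i<1/m$ lose at most 1 in total. Every other rounding loses a factor of at most $1+1/h$, and $(1+1/h)^{h+1}\le4$. So each root counter is at least $K$, and (6) holds.

Now consider the overlaps of $\pi_1,\dots,\pi_m$. Leaf 1 contributes at most 1 to each. For $i\ge2$ we have $\pi_i(F)=\mu_i(F)$, and within $F$ only representatives have positive mass. If $b$ and $s$ represent different components $B$ and $B'$, then

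$$\min\{\pi_i(b),\pi_i(s)\}\le\sum_{b'\in B}\sum_{s'\in B'}\min\{\mu_i(b'),\mu_i(s')\}.$$

None of these pairs $\{b',s'\}$ is in $\Delta$. So all overlaps of the $\pi_i$ are at most $1+d^2(4K+1)$, and by Proposition 2 their posterior has spread at most $\sigma_0$.

Proposition 4(ii) gives a profile with $V\ge\ln\pi(a)-\delta$. By (6), the total score is at least $\ln\mu(a)-2d^2\delta-\delta\ge\ln\mu(a)-\epsilon$. □

## 6 Variable elimination

Replace the CPT of each convergent variable $v$ by a max-decomposition. Its root score is a function of $v$ and one label. The score of leaf $i$ is a function of $c_i$ and one label, since $c_i$ determines $\mu_i$. Together with the logarithms of the regular CPTs, these functions form the *score network*. We need computation trees that are shallow and also keep its width small.

**Proposition 5: [shallow computation trees]** *In time $2^{O(w)}N^{O(1)}$, one can find computation trees of depth $O(\log N)$ for all convergent variables, together with a tree decomposition of the score network whose bags have size $O(w)$.*

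The proof is in the Appendix. Figure 1 shows the resulting algorithm.

```
Algorithm ci-approx-mpe

Input:  a belief network BN, evidence e, and an accuracy ε.
Output: a complete assignment x that agrees with e.
1. Find computation trees and a tree decomposition (Proposition 5).
2. Replace each convergent CPT by a max-decomposition with
   error ε/2 (Theorem 1), and each regular CPT by its logarithm.
3. Instantiate the evidence. Round the finite scores so that the
   total score of any assignment changes by at most ε/4.
4. Maximize the total score over input variables and labels
   by bucket elimination along the tree decomposition.
5. Return the values of the input variables.
```

Figure 1: Algorithm ci-approx-mpe

**Theorem 2:** *For domains of size at most $d$, algorithm ci-approx-mpe returns a $(1-\epsilon)^n$-approximation in time $(w/\epsilon)^{O(w)}|BN|^{O(1)}$.*

**Proof:** Fix an assignment $x$ to the input variables. Different families have disjoint sets of label variables. So, before rounding, the best total score for $x$ lies between $\ln P(x)-n\epsilon/2$ and $\ln P(x)$. Rounding costs at most $\epsilon/2$ when two assignments are compared. The output therefore has

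$$P(x)\ge\exp(-n\epsilon)\,MPE\ge(1-\epsilon)^nMPE .$$

There are $O(N^2)$ scores, so step 3 needs $O(\log(N/\epsilon))$ digits after the point. Domains in the score network have size $(\log N/\epsilon)^{O(1)}$, and bags have size $O(w)$. The time is thus $(\log N/\epsilon)^{O(w)}|BN|^{O(1)}$. Finally, $(\ln N)^j\le j!\,N$ for every integer $j\ge0$, so $(\log N)^{O(w)}\le(2w)^{O(w)}N$. □

**Corollary 1:** *For domains of size at most $d$, a $(1-\epsilon)$-approximation can be found in time $|BN|^{O(1)}$ multiplied by*

1. *$(nw/\epsilon)^{O(w)}$, in any network;*
2. *$(n/\epsilon)^{O(n)}$, in a $k$-$n$-network;*
3. *$(p/\epsilon)^{O(p)}$, in a BN2O network whose findings are all observed, $p\ge1$ of them positive.*

**Proof:** For the first claim, run the algorithm with accuracy $\epsilon/n$. The second follows from $w\le n$. For the third, the probability of a negative finding is a product of functions of single diseases. As in Quickscore, absorb these functions into the priors and renormalize. If a normalizing constant vanishes, then $MPE=0$ and any assignment will do. Otherwise a $k$-$p$-network remains. □

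## 7 Lower bounds for noisy-OR networks

Consider 3-CNF formulas with $J$ clauses, and deterministic algorithms.

- *ETH*, in the form given by the sparsification lemma [8], states that for some $\alpha>0$, satisfiability cannot be decided in time $O(2^{\alpha J})$.
- *Gap-ETH* [5, 13] states that for some $\alpha,\beta>0$, time $O(2^{\alpha J})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\beta J$ clauses.

Our reduction uses de Campos's device for testing a linear equation with the function $y(1-y)$ [3, Theorem 6]. We apply it to $p$ equations that share their variables.

**Proposition 6: [encoding a formula]** *Given a formula $\varphi$ and positive integers $p,g$ with $pg\ge6J$, one can build a BN2O network with the following properties in time polynomial in $pg$. It has $p$ findings, all observed positive, and $O(J)$ diseases, which include the variables of $\varphi$. If $\varphi$ is satisfiable, then $MPE>0$, and every $x$ that agrees with the evidence and violates $\nu\ge1$ clauses has*

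$$P(x)\le\exp\big(-\lceil\nu/g\rceil\,16^{-g}\big)\cdot MPE .$$

**Proof:** We begin with a standard reduction to one-in-three satisfiability (cf. [18]). For each clause $l_1\vee l_2\vee l_3$, take four new 0/1 variables and write

$$\bar l_1+t_1+t_2=1,\qquad t_2+l_2+t_3=1,\qquad t_3+t_4+\bar l_3=1 .$$

These equations can be solved for the $t_i$ exactly when the clause is true. Replace each occurrence of a negated variable $\bar x_i$ by a new variable $x'$, adding the equation $x_i+x'=1$. Each clause now has at most six equations of its own. Each equation says that a sum of at most three distinct variables is 1. The $k=O(J)$ variables will be the diseases.

Repeat equations until there are $pg$ of them, and divide them into $p$ groups of $g$. In group $j$, add the left-hand sides with weights $1,4,\dots,4^{g-1}$, obtaining $z_j(x)=\sum_iA_{ji}x_i$. Let $B=(4^g-1)/3$, so that $0\le A_{ji}\le B$. No carries occur in base 4, so $z_j(x)=B$ exactly when all equations of the group hold. An assignment that violates $\nu$ clauses has $z_j(x)\ne B$ for at least $\lceil\nu/g\rceil$ groups.

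Give disease $i$ inhibition probability $\theta_{ji}=2^{-A_{ji}/B}$ for finding $j$, and prior odds $\prod_j\theta_{ji}$. With all findings positive, $P(x)$ is proportional to

$$\prod_{j=1}^p4y_j(1-y_j),\qquad y_j=\prod_i\theta_{ji}^{x_i}=2^{-z_j(x)/B}. \tag{7}$$

The $j$th factor is $1-(1-2y_j)^2$, which equals 1 if $z_j(x)=B$. Otherwise $|1-2y_j|\ge1-2^{-1/B}\ge1/(2B)$, and the factor is at most $\exp(-2\cdot16^{-g})$.

It remains to make the numbers rational. Let $\xi=16^{-g}/(4pk)$. Round each $\theta_{ji}\ne1$ so that both $\theta_{ji}$ and $1-\theta_{ji}$ change by factors within $\exp(\pm\xi)$. Both are at least $1/(2B)$, so $O(g+\log pk)$ bits suffice. Define the priors from the rounded numbers.

Now $y_j$ is a product of at most $k$ such numbers, and

$$1-y_j=\sum_{i:\,x_i=1}(1-\theta_{ji})\prod_{i'<i:\,x_{i'}=1}\theta_{ji'}$$

is a sum of such products. So (7) changes by a factor within $\exp(\pm16^{-g}/2)$. Comparing $x$ with a solution of all the equations proves the claim. □

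**Theorem 3:** *Consider BN2O networks with $p$ findings, all observed positive.*

1. *Under ETH, there is $c>0$ such that, for every fixed $p$, no algorithm finds a $(1-\epsilon)$-approximation for all $\epsilon$ in time $\epsilon^{-cp}$ times a polynomial in $|BN|$.*
2. *Under Gap-ETH, for each $0<\gamma<1$ there is $c>0$ such that no algorithm finds even a $2^{-p^{1-\gamma}}$-approximation in time $p^{cp}$ times a polynomial in $|BN|$. In particular, this holds for $\frac12$-approximations.*
3. *Under ETH, there is $c>0$ such that, for every fixed $w\ge1$, no algorithm finds a $\frac12$-approximation in all such networks of width at most $w$ in time $O(|BN|^{cw})$.*

*Multiplicative constants may depend on the fixed $p$ or $w$.*

**Proof:** 1. Apply Proposition 6 with $g=\lceil6J/p\rceil$, and let $\epsilon=16^{-g}/4$. Then $1-\epsilon>\exp(-16^{-g})$. So the output satisfies $\varphi$ whenever $\varphi$ is satisfiable, and checking the output decides satisfiability. The time is $2^{24cJ}$ times a polynomial, which contradicts ETH if $24c<\alpha$.

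2. Take $g=\lceil(\gamma/8)\log_2J\rceil$ and $p=\lceil6J/g\rceil$, so that $16^g\le16J^{\gamma/2}$. Suppose $\varphi$ is satisfiable. An assignment that violates at least $\beta J$ clauses falls short of $\ln MPE$ by at least $\beta J^{1-\gamma/2}/(16g)$. For large $J$, this exceeds $p^{1-\gamma}$. So the output violates fewer than $\beta J$ clauses, and counting its violated clauses solves the gap problem. Since $p^{cp}=2^{O(cJ/\gamma)}$, a small $c$ contradicts Gap-ETH.

3. We amplify the gap by copying, as in [16, 3]. Take $p=w$ and $g=\lceil6J/w\rceil$, and form $16^g$ disjoint copies of the network. The width is at most $w$. Suppose $\varphi$ is satisfiable. An assignment that violates a clause in every copy has probability at most $\exp(-1)\,MPE<MPE/2$. So the output satisfies $\varphi$ in some copy. As $|BN|=16^gJ^{O(1)}$, the time is again $2^{24cJ}$ times a polynomial. The same bound covers the construction, because the copies are identical and their bits can be generated when the algorithm reads them. □

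Parts 1 and 2 show that both factors of $(p/\epsilon)^{O(p)}$ in Corollary 1 are needed. Part 3 shows that, within the time of Theorem 2, the factor $(1-\epsilon)^n$ cannot be improved to $\frac12$. Taking more copies gives the same conclusion for any other constant.

### 7.1 Noncommutative operators

A family can be transformed into a binary tree whenever its operator is associative, provided the contributions are kept in a given order. For approximating MPE, associativity is not enough.

**Theorem 4:** *There is an associative operator on nine values with the following property. Under ETH, there is $c>0$ such that, for every fixed $n$, no algorithm finds a $\frac12$-approximation in $k$-$n$-networks with this operator, and ordered contributions, in time $O(|BN|^{cn})$.*

**Proof:** Take the nine maps of $\{0,1,\bot\}$ that fix $\bot$, composed from left to right. Represent the noisy-OR contribution 0 by the identity. Represent the contribution 1 by the map that sends both 0 and 1 to 1. Let $\#$ send 1 to 0 and 0 to $\bot$.

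Start from the $R=16^g$ copies in the proof of Theorem 3(3), with $p=n$. For each $j$, replace the $R$ copies of finding $j$ by a single child whose contributions are

$$\#\ W_1\ \#\ W_2\ \#\cdots\#\ W_R\ \# .$$

Here $W_i$ lists the contributions to finding $j$ in copy $i$, and each $\#$ comes from a new parent with a single value. The product maps 0 to $\bot$. It maps 1 to 0 if every $W_i$ contains a contribution 1, and to $\bot$ otherwise. So the product equals $\#$ exactly when all $R$ findings would be positive.

Observing all $n$ children at $\#$ therefore gives each assignment of the diseases the same probability as before. The argument for Theorem 3(3) now applies. □

Thus, under ETH, Corollary 1(2) fails without commutativity.

## 8 Connection with earlier approaches

*Network transformations and VE1* [7, 15, 20, 17] keep a partial product of contributions in each hidden variable. A max-decomposition also uses a computation tree, but each label keeps a rounded posterior distribution of that partial product. The entropy terms in (3) account for the summation, so only maximization remains.

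*Approximation schemes for MAP* [3, 14] propagate sets of messages and keep one representative for each group of similar messages. Their error bounds multiply over all nodes, and the number of groups depends on the range of the probabilities. In a max-decomposition, the input probabilities appear only in the scores. The rounding error at a node is proportional to its marked mass, and Propositions 2 and 3 let us bound the total of these masses.

*Variational methods* supply identity (4), which is the standard variational formula for a partition function on a tree [19]. Variational bounds were applied to BN2O networks by Jaakkola and Jordan [9] and to MAP by Liu and Ihler [12]. Proposition 4 adds a small, exactly consistent set of marginals with a guaranteed error.

*Approximate counters* on balanced tree decompositions are taken from Lampis [11]. They approximate sums of nonnegative numbers, and we use them only to certify large overlaps. The division into a sparse case and a well-mixed case resembles the covers of Daskalakis and Papadimitriou [2] for sums of indicators. Those covers control total variation distance, whereas MPE requires relative error for events of arbitrarily small probability.

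## 9 Conclusion

Causal independence does help in finding a most probable explanation, once a small relative error is allowed. For every commutative, associative operator on a bounded domain, the hidden summation can be replaced by a compact maximization. The resulting algorithm loses an arbitrarily small factor per family and confines its exponential cost to the unmoralized width. For BN2O networks with observed findings, its dependence on the number of positive findings and on the accuracy is optimal up to constants in the exponent, assuming ETH and Gap-ETH.

We do not know whether, for fixed $\epsilon$, the factor $w^{O(w)}$ in Theorem 2 can be reduced to $2^{O(w)}$. Our constants also grow quickly with $d$, and we make no claim about practical performance.

## Appendix

### Proofs

**Proposition 3:** *For $0<\delta\le1$ there is an integer $K=O(\delta^{-2})$, depending only on $\delta$ and $d$, such that $\Lambda(b,s)\ge K$ implies $\exp(-\delta)\mu(a)\le(U_{b,s}*\mu)(a)\le\exp(\delta)\mu(a)$.*

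**Proof:** Let $\eta=\delta/4$ and $\lambda_i=\lambda_i(b,s)\le1$. Generate each $u_i\sim\mu_i$ in two stages. With probability $2\min\{\mu_i(b),\mu_i(s)\}$, index $i$ is a *coin*, and $u_i$ is uniform on $\{b,s\}$. Otherwise $u_i$ is drawn from the remaining mass of $\mu_i$. Also draw an independent $u_0\sim U_{b,s}$.

An *outcome* specifies $u_0,\dots,u_m$ and the set of coins. Let $C$ be the number of coins, and define the events

$$E=\{u_1*\dots*u_m=a\},\qquad E'=\{u_0*u_1*\dots*u_m=a\}.$$

We must compare $\Pr(E)=\mu(a)$ with $\Pr(E')=(U_{b,s}*\mu)(a)$.

*Many coins.* Condition on the set of coins and on the values at the other indices in $\{1,\dots,m\}$. Let $y$ be the product of those values, omitted if there are none. The number $X$ of coins showing $s$ is binomial with parameters $C$ and $1/2$.

By (1), for $\alpha,\beta\ge d$ the element $y*b^\alpha*s^\beta$ depends only on $\alpha$ and $\beta$ modulo $L$. Let $W$ be the set of residues $j$ for which this element equals $a$ when $\beta\equiv j$ and $\alpha\equiv C-j$.

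Multiplying by $u_0$ makes both exponents at least $d$. It keeps their sum congruent to $C$ and makes the exponent of $s$ uniform modulo $L$. So $E'$ has conditional probability $|W|/L$.

If $E$ holds, then $X\bmod L\in W$, because multiplying by $b^L*s^L$ fixes $a$. Conversely, $E$ holds whenever $X\bmod L\in W$ and $d\le X\le C-d$.

By Fourier inversion, each residue of $X$ has probability within $\cos^C(\pi/L)$ of $1/L$. The probability that $X<d$ or $X>C-d$ is at most $2d\,C^d2^{-C}$. There is a $C_0=O(\log(2/\delta))$ such that these two errors sum to at most $\eta/L$ for all $C\ge C_0$. For such $C$, the conditional probability of $E$ lies between $(1-\eta)|W|/L$ and $(1+\eta)|W|/L$. Averaging gives

$$(1-\eta)\Pr(E',\,C\ge C_0)\ \le\ \Pr(E,\,C\ge C_0)\ \le\ (1+\eta)\Pr(E',\,C\ge C_0). \tag{8}$$

*Few coins.* Set

$$R=L+\frac{d(C_0+L)}{\eta},\qquad K=\lceil dR+C_0+d^2\rceil=O(\delta^{-2}).$$

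Take an outcome in $E$ that has positive probability and $C<C_0$. By Proposition 1(i), the coins and the indices with values outside $F$ contribute at most $C_0+d^2$ to $\Lambda(b,s)$. So there is a value $z\in F$ such that the set $I$ of non-coin indices $i\ge1$ with $u_i=z$ has $\sum_{i\in I}\lambda_i\ge R$. In particular, $|I|\ge L+d$.

Choose an ordered tuple of $L$ distinct indices in $I$, and turn them into coins showing $b$. By Proposition 1(ii), the new outcome is in $E$. Index $i$ is a coin showing $b$ with probability $\lambda_i\mu_i(F)$, and is a non-coin with value $z$ with probability at most $\mu_i(F)$. So the probability of the outcome is multiplied by at least the product of the chosen $\lambda_i$. Over all tuples, these products sum to at least $(R-L)^L$.

Each new outcome has fewer than $C_0+L$ coins. The old outcome can be recovered from it once the tuple and $z$ are known. So each new outcome arises at most $d(C_0+L)^L$ times, and

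$$(R-L)^L\Pr(E,\,C<C_0)\le d(C_0+L)^L\Pr(E).$$

The same argument applies to $E'$, using Proposition 1 for the list $u_0,\dots,u_m$. By the choice of $R$,

$$\Pr(E,\,C<C_0)\le\eta\Pr(E),\qquad\Pr(E',\,C<C_0)\le\eta\Pr(E'). \tag{9}$$

Combining (8) and (9) gives

$$(1-\eta)\Pr(E)\le(1+\eta)\Pr(E'),\qquad(1-\eta)^2\Pr(E')\le\Pr(E).$$

For $\eta\le1/4$, both $(1+\eta)/(1-\eta)$ and $(1-\eta)^{-2}$ are at most $\exp(4\eta)=\exp(\delta)$. □

**Proposition 5:** *In time $2^{O(w)}N^{O(1)}$, one can find computation trees of depth $O(\log N)$ for all convergent variables, together with a tree decomposition of the score network whose bags have size $O(w)$.*

**Proof:** We use two published results. A tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}N$ [10]. A tree decomposition of width $w'$ can be converted in polynomial time into a rooted binary one of width at most $3w'+2$ and depth $O(\log N)$ [1]. Apply both to the graph that defines $w$, and call the bags $B_\tau$.

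*Computation trees.* Fix a convergent variable $v$. Assign each of its parents to one bag that contains both that parent and $v$. The bags containing $v$ form a subtree, which we process from the bottom up.

At a bag $B_\tau$, create a leaf for each parent assigned there, and arrange these leaves in a balanced *local tree*. Join its root with the roots passed up by the at most two child bags, skipping empty pieces. This *joining step* creates at most two new nodes. Pass the resulting root up, if there is one.

The root obtained at the top bag of $v$ is the root of its computation tree. Each level of bags adds at most 2 to the depth, and a local tree has depth $O(\log N)$. So the total depth is $O(\log N)$.

*Tree decomposition.* For each $\tau$ and each convergent $v\in B_\tau$, add to the bag the label variables of the at most five nodes involved in the joining step. Also attach to $\tau$ a new bag that consists of the original $B_\tau$ and the label variables of the local tree. A local tree has at most $|B_\tau|$ leaves, so all bags have size $O(w)$.

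A non-root node of a local tree occurs only in its attached bag. Any other tree node occurs in the bag where it was created and in the consecutive ancestors to which it was passed. A local root also occurs in its attached bag. So the bags containing each label variable are connected, and the same remains true of the input variables.

The scores of the leaves and internal nodes of a local tree are covered by its attached bag. The scores of nodes created in a joining step are covered by the enlarged bag of that step. The root score is covered by the top bag of $v$. Finally, each regular family is a clique of the original graph, so it already lies in a bag. □
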